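\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Shock Waves as Storage: Optimal Control of Nonlinear\\
Tree Networks under Small Demand Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study tree networks governed by scalar conservation laws with increasing fluxes. The inflow and the distribution at the nodes are adapted to observed Jacobi demands. The fluxes are all strictly convex or all strictly concave, the mean demands are constant, and the network starts in its steady state. We determine the exact leading term of the minimal mean-square tracking error, measured after a start-up phase, as the volatility tends to zero. As soon as the tree branches, this term is strictly smaller than for the linearized network, and the ratio can be arbitrarily large. In the linear network every arc contributes to the error. In the nonlinear network only two kinds of arcs do: those ending at a consumer and, by a reduced amount, those whose successors all end at a consumer. The reason is that rapid switching at a node creates shocks which act as a storage. Shock-free controls achieve none of this gain.
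\end{abstract}

\section{Introduction}
In a canal system or a production network, material has to be dispatched before the demand it is meant for is known. Even an operator who observes all consumers continuously makes errors, because the demands keep changing while the material travels. A basic question is how large this unavoidable error is and which parts of the network cause it.

For linear advection on one line, the problem was formulated and solved by G\"ottlich, Korn and Lux \cite{GKL}. G\"ottlich and Schillinger \cite{GS1} treat tree networks with Jacobi demands and compare three levels of information. In the richest one, called MS3, the inflow and the distribution at every node react to the latest update. Their simulations suggest that frequent updates leave a positive \emph{base error}, and they propose to study nonlinear dynamics with the Lax--Hopf formula. Later analytical work covers nonlinear damping \cite{GS2} and random velocities \cite{GS3}, but keeps the flux linear. The case of crossing characteristics is explicitly left open in \cite{GS2}. Nonlinear supply systems with uncertain demand are treated numerically in \cite{GKoL}. We are not aware of an earlier result that identifies the optimal error for nonlinear fluxes and adapted controls.

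In this work, we identify it to leading order for small volatility. The tree is arbitrary, the mean demands are constant, and the fluxes are all strictly convex or all strictly concave. One would expect the answer to be that of the network linearized at its steady state, where each arc adds one term to the base error. Theorem~\ref{thm:main} shows that this is false on every branched tree. Call an arc a \emph{feeder} if all arcs leaving its end node lead directly to consumers. The arcs ending at consumers keep their linear terms. The term of each feeder drops to the value of a convex storage problem. The terms of all other arcs disappear, however long these arcs are and however weak the nonlinearity is.

The mechanism is as follows. For a convex flux, the cumulative outflow of an arc follows the upper envelope of a rapidly oscillating cumulative inflow. A node that switches between its outgoing arcs can therefore deliver envelopes whose sum exceeds what it has received. The difference is a stock, which the node can change at once by changing its switching pattern. Concave fluxes behave in the same way with lower envelopes. The price is a sawtooth in the outflow. If the sawtooth reaches a consumer, it costs as much, in order of magnitude, as the stock saves. If it reaches another node, that node can remove it.

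Several ingredients are known. The Lax--Hopf formula and the decay of oscillations to a sawtooth go back to Lax \cite{Lax}. In the deterministic setting, the attainable outflows of one arc are described in \cite{AM}, and all data leading to a given profile are described in \cite{CP}. Our envelopes and contact sets are a variant of the latter description. Distribution parameters are used as deterministic controls in \cite{ACCG}. Rapidly switched traffic lights are averaged in \cite{Han,GIM,CFM}; the stock used here is of the order of one switching period and vanishes in such a limit. Using a nonlinearity to gain control that the linearization lacks is also the idea of Coron's return method \cite{Coron}. Finally, the linear formula in Theorem~\ref{thm:lin} serves only as a benchmark. It is a quadratic form of risk pooling over lead times \cite{ES}; see \cite{HPR} for related linear-quadratic problems.

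Section~\ref{sec:model} sets up the control problem, and Section~\ref{sec:demand} states the results. Section~\ref{sec:dyn} contains the deterministic analysis of arcs and nodes. In Section~\ref{sec:control} we construct the switching strategy and prove that it cannot be improved. Section~\ref{sec:ex} works out two small networks.

\section{Model description}
\label{sec:model}
The network is a finite directed tree whose source $v_0$ has one outgoing arc, arc $1$. Arc $i$ has length one and ends in the node $v_i$. Let $\cC$ be the set of arcs ending in a demand node and $\cJ$ the set of all other arcs. For $i\in\cJ$, let $O_i$ be the set of outgoing arcs of $v_i$, and assume $|O_i|\ge2$. The feeders form the set
\[
\cJ_0=\{i\in\cJ:\ O_i\subset\cC\}.
\]
We write $\cC_i$ for the set of arcs in $\cC$ that are downstream of or equal to $i$.

The flux functions satisfy $f_i\in C^2([0,\infty))$, $f_i(0)=0$, $f_i'>0$ and $f_i(\infty)=\infty$. Our nonlinearity assumption is that
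\begin{equation}\label{eq:N}
\vs f_i''>0\quad\text{for all arcs $i$, with a common sign }\vs\in\{1,-1\}.
\end{equation}

The demands are Jacobi processes
\begin{equation}\label{eq:jacobi}
dD^k_t=\kappa_k(\theta_k-D^k_t)\,dt+\eps\sigma_k\sqrt{D^k_t(1-D^k_t)}\,dW^k_t,\qquad D^k_0=\theta_k,\quad k\in\cC,
\end{equation}
with constants $\kappa_k,\sigma_k>0$ and $\theta_k\in(0,1)$. The parameter $\eps>0$ scales the volatility. The Brownian motion $W=(W^k)_{k\in\cC}$ has an arbitrary nonsingular correlation matrix, and $(\F_t)$ is its augmented filtration.

The steady state that serves the mean demands defines the quantities
\[
\bar q_i=\sum_{k\in\cC_i}\theta_k,\qquad g_i=f_i^{-1},\qquad \tau_i=g_i'(\bar q_i),\qquad \gamma_i=\frac1{|g_i''(\bar q_i)|}.
\]
Here $\tau_i$ is the travel time of a characteristic on arc $i$. The travel time from the source to the inlet of arc $i$ is denoted by $\Delta_i$. Thus $\Delta_1=0$ and $\Delta_k=\Delta_i+\tau_i$ for $k\in O_i$.

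Let $u_i(t)=f_i(z_i(0,t))$ and $q_i(t)=f_i(z_i(1,t))$ be the inflow and the outflow of arc $i$. Fix $I=[t_0,T]$ with $0<t_0<T$ and put $\ell=T-t_0$. We consider
\begin{subequations}\label{eq:ocp}
\begin{align}
V(\eps)=\inf J,\qquad &J=\sum_{k\in\cC}\EE\int_{I+\Delta_k+\tau_k}\big(D^k_t-q_k(t)\big)^2\,dt,\\
\text{s.t.}\quad&\partial_tz_i+\partial_xf_i(z_i)=0,\qquad z_i(x,0)=g_i(\bar q_i),\\
&u_1=u\ge0,\qquad u_k=\alpha_{i,k}\,q_i\quad(i\in\cJ,\ k\in O_i),\\
&\alpha_{i,k}\ge0,\qquad\sum_{k\in O_i}\alpha_{i,k}=1.
\end{align}
\end{subequations}
The controls $u$ and $\alpha_{i,k}$ are progressively measurable, and $u$ has locally bounded paths. All characteristic speeds are positive, so the entropy solution is determined arc by arc. Problem \eqref{eq:ocp} is the setting MS3 of \cite{GS1} with continuous updates. As there, the error windows are shifted by the travel times. The interval $[0,t_0]$ is a start-up phase and may be arbitrarily short.

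\section{Demand forecasts and the base error}
\label{sec:demand}

\subsection{Forecast revisions along the arcs}
Put $\xi_k^\eps(t)=(D^k_{t+\Delta_k+\tau_k}-\theta_k)/\eps$. Variation of constants in \eqref{eq:jacobi} and It\^o's isometry give $\EE(D^k_t-\theta_k)^2=O(\eps^2)$. A second use of the isometry shows that $\xi_k^\eps$ converges in $L^2(\Omega\times I)$ to
\[
\xi_k(t)=\sigma_k\sqrt{\theta_k(1-\theta_k)}\int_0^{t+\Delta_k+\tau_k}e^{-\kappa_k(t+\Delta_k+\tau_k-r)}\,dW^k_r .
\]
While a characteristic injected at time $t$ traverses arc $i$, the forecast of the total scaled demand behind this arc changes by
\begin{equation}\label{eq:zeta}
\zeta_i(t)=\sum_{k\in\cC_i}\Big(\EE[\xi_k(t)\,|\,\F_{t+\Delta_i+\tau_i}]-\EE[\xi_k(t)\,|\,\F_{t+\Delta_i}]\Big).
\end{equation}
This is a stationary moving average of the increments of $W$ over $[t+\Delta_i,t+\Delta_i+\tau_i]$. Hence
\[
\nu_i=\frac{\EE\,\zeta_i(t)^2}{|\cC_i|}
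\]
is a positive constant. These constants add up to the base error of the linear network.

\begin{theorem}\label{thm:lin}
For the linear fluxes $f_i(z)=z/\tau_i$ we have $\displaystyle\lim_{\eps\to0}\eps^{-2}V(\eps)=\ell\sum_{i\in\cC\cup\cJ}\nu_i$.
\end{theorem}

\subsection{A storage problem for the feeders}
Fix $i\in\cJ_0$. A \emph{switching pattern} is a periodic Lipschitz map $\Lambda=(\Lambda_k)_{k\in O_i}$ on $\R$ with
\[
\Lambda_k\ge0,\qquad\sum_{k\in O_i}\Lambda_k=1,\qquad\Lambda_k'\le\theta_k,
\]
such that each $\Lambda_k$ has a zero. If $L$ is its period, we set
\begin{equation}\label{eq:cell}
c(\Lambda)=\frac1L\int_0^L\sum_{k\in O_i}\gamma_k^2\dist\big(y,\{\Lambda_k=0\}\big)^2\,dy,\qquad c_i=\inf_\Lambda c(\Lambda).
\end{equation}
For $|O_i|=2$ the constant $c_i$ is computed in Section~\ref{sec:ex}.

Let $I'\subset[0,\infty)$ be a compact interval. A \emph{storage plan} on $I'$ is a pair of processes $e\in L^2(\Omega;H^1(I'))$ and $h\in L^2(\Omega\times I')$ such that, for almost every $t$,
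\[
e(t)\text{ is }\F_{t+\Delta_i+\tau_i}\text{-measurable},\qquad h(t)\text{ is }\F_{t+\Delta_i}\text{-measurable},\qquad h(t)\le e(t).
\]
One may think of $e$ as the cumulative delivery of the node $v_i$ and of $h$ as its cumulative receipt, which has to be ordered $\tau_i$ time units earlier. The storage problem is the convex problem
\begin{equation}\label{eq:storage}
P_i(|I'|)=\inf_{(e,h)}\ \EE\int_{I'}\Big(\frac{(e'-\zeta_i)^2}{|O_i|}+c_i\,(e-h)^2\Big)\,dt .
\end{equation}
The following facts are proved in the Appendix.

\begin{lemma}\label{lem:P}
We have $0<c_i<\infty$. The infimum \eqref{eq:storage} depends only on the length of $I'$ and is continuous in this length. Moreover, $0<P_i(\ell)<\ell\nu_i$.
\end{lemma}

\subsection{The base error of a nonlinear network}
We call a control \emph{shock-free} if, almost surely and on every arc, each characteristic leaving the inlet reaches the outlet. In terms of the Lax--Hopf formula \eqref{eq:LH} below, this means that every $s$ is a maximizer for some $t$.

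\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, including \eqref{eq:N},
\begin{equation}\label{eq:main}
\lim_{\eps\to0}\frac{V(\eps)}{\eps^2}=\ell\sum_{k\in\cC}\nu_k+\sum_{i\in\cJ_0}P_i(\ell).
\end{equation}
In contrast, the infimum $V_{\rm sf}(\eps)$ of $J$ over shock-free controls satisfies
\begin{equation}\label{eq:sf}
\liminf_{\eps\to0}\frac{V_{\rm sf}(\eps)}{\eps^2}\ge\ell\sum_{i\in\cC\cup\cJ}\nu_i .
\end{equation}
\end{theorem}

Every branched tree has a feeder. By Lemma~\ref{lem:P}, the limit \eqref{eq:main} then lies below the linear value by more than $\ell\sum_{i\in\cJ\setminus\cJ_0}\nu_i$. This amount does not depend on the curvature of the fluxes. Both theorems are proved in Section~\ref{sec:control}.

\section{Network dynamics and cumulative flows}
\label{sec:dyn}
We write $I'\Subset I''$ if the compact interval $I'$ lies in the interior of the compact interval $I''$. A \emph{gap} of a closed set $Z\subset\R$ is a bounded component of its complement. On a gap of length $G$,
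\begin{equation}\label{eq:gap}
\int\dist(s,Z)^2\,ds=\frac{G^3}{12}.
\end{equation}

\subsection{The Lax--Hopf formula}
Extend the steady state to negative times and define
\[
X_i(t)=\vs\int_0^{t+\Delta_i}(u_i-\bar q_i)\,dr,\qquad Y_i(t)=\vs\int_0^{t+\Delta_i+\tau_i}(q_i-\bar q_i)\,dr .
\]
Since $f_i$ is increasing, Kruzhkov's entropy inequalities for $z_i$ coincide with those for the equation $\partial_xq+\partial_tg_i(q)=0$, where $q=f_i(z_i)$ and $x$ is the evolution variable. Therefore $p(x,t)=\vs\big(q(x,t+\Delta_i+\tau_ix)-\bar q_i\big)$ is the entropy solution of $\partial_xp=\partial_tH_i(p)$ with the strictly convex function
\[
H_i(p)=\tau_ip-\vs\big(g_i(\bar q_i+\vs p)-g_i(\bar q_i)\big),\qquad\vs p\ge-\bar q_i .
\]
For such an equation, the Lax--Hopf formula (\cite{Lax}, \cite[Section~11.4]{Daf}) expresses the primitive at $x=1$ through the primitive at $x=0$:
\begin{equation}\label{eq:LH}
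Y_i(t)=\max_s\big\{X_i(s)-K_i(s-t)\big\},\qquad K_i(r)=\sup_p\{pr-H_i(p)\}.
\end{equation}
Because $H_i'<\tau_i$, we may redefine $K_i(r)=\infty$ for $r>\tau_i$. The function $K_i$ is convex and is of class $C^2$ near $0$, with
\[
K_i(0)=K_i'(0)=0,\qquad K_i''(0)=\gamma_i .
\]
If $Y_i$ is differentiable at $t$ and $s$ is a maximizer close to $t$, then $Y_i'(t)=K_i'(s-t)$. Formula \eqref{eq:LH} also shows that two arcs in series act as one arc with inverse flux $g_i+g_k$. So the assumption $|O_i|\ge2$ is no restriction.

In these variables the constraints read
\begin{equation}\label{eq:constraints}
\sum_{k\in O_i}X_k=Y_i,\qquad\vs X_k'\ge-\bar q_k,\qquad X_k(t)\text{ is }\F_{t+\Delta_k}\text{-measurable}.
\end{equation}
Conversely, locally Lipschitz processes that vanish for $t\le-\Delta_k$ and satisfy \eqref{eq:LH} and \eqref{eq:constraints} define an admissible control, with $\alpha_{i,k}=u_k/q_i$ wherever $q_i>0$.

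If $\vs=-1$, we change the signs of $\xi^\eps_k$, $\xi_k$ and $\zeta_i$ from now on. For the limit processes this replaces $W$ by $-W$, so $\nu_i$ and $P_i$ are unaffected. In both cases,
\begin{equation}\label{eq:cost}
\eps^{-2}J=\sum_{k\in\cC}\EE\int_I\big(\xi^\eps_k-Y_k'/\eps\big)^2\,dt .
\end{equation}

\subsection{A single arc}
The rest of this section is deterministic. In this subsection we drop the arc index.

\begin{lemma}\label{lem:local}
If $Y$ oscillates by less than $\min\{K(\eta),K(-\eta)\}$ on $[t-\eta,t+\eta]$, then every maximizer $s$ for $t$ satisfies $|s-t|<\eta$.
\end{lemma}
\begin{proof}
If $r=s-t\ge\eta$, convexity gives $Y(t+\eta)\ge Y(t)+K(r)-K(r-\eta)\ge Y(t)+K(\eta)$. The case $r\le-\eta$ is symmetric.
\end{proof}

In particular, $|X|\le M\eps$ on $\R$ implies
\begin{equation}\label{eq:small}
|Y|\le M\eps,\qquad s-t=O(\sqrt\eps)\text{ for all maximizers},\qquad Y'=O(\sqrt\eps).
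\end{equation}
Next we show that the outflow follows any smooth envelope which the inflow touches often enough.

\begin{lemma}\label{lem:upper}
Fix $I'\Subset I''$ and $M$. Suppose that $|X|\le M\eps$ on $\R$ and that $E\in C^2(\R)$ satisfies $|E'|+|E''|\le M\eps$. Let $X\le E$ on $I''$, with equality on a closed set $Z\subset I''$, and let $d=\dist(\cdot,Z)\le G$ on $I''$. Then, as $\eps,G\to0$,
\[
\sup_{I'}|Y-E|=O(\eps^2+G^2),\qquad\|Y'-E'\|_{L^2(I')}\le(\gamma+o(1))\,\|d\|_{L^2(I'')}+o(\eps).
\]
\end{lemma}
\begin{proof}
For $t\in I'$, the function $F(s)=E(s)-K(s-t)$ is strictly concave on a fixed neighborhood of $t$. Its maximum point $s^*$ there solves $K'(s^*-t)=E'(s^*)$. Hence
\[
s^*=t+O(\eps),\qquad\frac{ds^*}{dt}=1+O(\eps),\qquad F(s^*)=E(t)+O(\eps^2).
\]
Let $s$ be a maximizer in \eqref{eq:LH} and let $z\in Z$ be nearest to $s^*$. Both points are $t+o(1)$, by \eqref{eq:small} and the bound on $d$. Therefore
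\[
F(z)\le Y(t)\le F(s)\le F(s^*),
\]
and $F''=-\gamma+o(1)$ between these points. This gives the first claim, and also $|s-s^*|\le(1+o(1))\,d(s^*)$. For almost every $t$ we have $Y'(t)=K'(s-t)=E'(s)-F'(s)$, so
\[
|Y'(t)-E'(t)|\le(\gamma+o(1))\,d(s^*)+o(\eps).
\]
Taking $L^2$ norms and substituting $s^*$ for $t$ yields the second claim.
\end{proof}

For the lower bound we need a converse: every inflow with a nearly steady outflow has such an envelope. No bound on the inflow is assumed.

\begin{lemma}\label{lem:lower}
Fix $I'\Subset I''$. Suppose that $\vs X'\ge-\bar q$ and $\int_{I''}(Y')^2\le\delta$. For small $\delta$ there are a compact set $Z$ and a Lipschitz function $E$ on $I'$ with the following properties, where $d=\dist(\cdot,Z)$ and $o(1)\to0$ as $\delta\to0$, uniformly in $X$.
\begin{enumerate}
\item[(a)] On $I'$ we have $X\le E\le X+o(1)$ and $E'=o(1)$, and $E=X$ exactly on $Z\cap I'$.
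\item[(b)] $\int_{I'}\big((E')^2+\gamma^2d^2\big)\le(1+o(1))\int_{I''}(Y')^2$.
\item[(c)] $\|E-Y\|_{L^2(I')}\le o(1)\,\|Y'\|_{L^2(I'')}$.
\item[(d)] If every $s$ is a maximizer for some $t$, then $E=X$ on $I'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $I'\Subset I^*\Subset I''$. The oscillation of $Y$ on $I''$ is $O(\sqrt\delta)$. By Lemma~\ref{lem:local}, all maximizers for $t\in I^*$ are $t+o(1)$, and $Y'=o(1)$ on $I^*$.

Suppose that $t<t'$ have maximizers $s>s'$. Adding the two optimality inequalities gives
\[
K(s-t)+K(s'-t')\le K(s'-t)+K(s-t').
\]
This forces $K$ to be affine on $[s'-t',s-t]$. That is impossible if $t$ or $t'$ lies in $I^*$, because $K$ is strictly convex near $0$. So these maximizers do not cross.

Let $Z$ be the compact set of all maximizers for $t\in I^*$. Joining the smallest and the largest maximizer for each $t\in I^*$ gives a continuous nondecreasing curve $\Gamma$ in the $(t,s)$-plane. For all but countably many $s$ in its range there is a unique $t(s)$ with $(t(s),s)\in\Gamma$. Put
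\[
p(s)=K'(s-t(s))=o(1),\qquad F(s)=Y(t(s))+K(s-t(s)).
\]
Almost everywhere on $Z$ we have $F=X$ and, by the first-order condition, $X'=p$. On a gap of $Z$ the function $t(s)$ is constant, and both ends of the gap are maximizers for this value. So the gap has length $o(1)$, and on it $F'=p$, $p'=\gamma+o(1)$ and $X\le F$, with equality at the ends.

Define $E=X$ on $Z$ and interpolate linearly on the gaps. Then $E>F\ge X$ in the gaps. Moreover, $E'=p$ almost everywhere on $Z$, and on each gap $E'$ is the mean of $p$. The function $E-X$ vanishes at both ends of a gap and satisfies $\vs(E-X)'\le\bar q+o(1)$. This proves (a). In the situation of (d), the non-crossing property gives $I'\subset Z$, which proves (d).

On a gap of length $G$ we have $\int p^2=\int(E')^2+(\gamma^2+o(1))G^3/12$. By \eqref{eq:gap}, it suffices for (b) to bound $\int p^2$ over a neighborhood of $I'$. Let $0\le\chi\le1$ be a smooth cutoff supported in $I^*$ and equal to $1$ near $I'$. Put $r=s-t$ and $B(r)=\int_0^r(K')^2$, so that $|B(r)|\le|r|K'(r)^2$. Along $\Gamma$ we have $ds=dt+dr$, and integration by parts gives
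\begin{equation}\label{eq:energy}
\int_\Gamma\chi(t)K'(r)^2\,ds=\int_\Gamma\chi(t)K'(r)^2\,dt-\int_\Gamma\chi'(t)B(r)\,dt\le(1+o(1))\int_{I''}(Y')^2\,dt .
\end{equation}
This proves (b).

Finally, $E$ and $F$ have slopes $o(1)$ on each gap and agree at its ends, so $|E-F|\le o(1)\,d$. Also $|F(s)-Y(s)|\le o(1)|s-t(s)|\le o(1)|p(s)|$. Now (c) follows from (b) and \eqref{eq:energy}.
\end{proof}

\subsection{A node in front of the consumers}
At a node, the distances $x_k=E_k-X_k$ of the outgoing flows from their envelopes add up to a stock $b$. The next lemma shows that this stock forces gaps, at a cost of at least $c_ib^2$ per unit time.

\begin{lemma}\label{lem:price}
Fix $i\in\cJ_0$ and $I'\Subset I''$. For $k\in O_i$ let $x_k\ge0$ be Lipschitz on $I''$ and vanish exactly on $Z_k\cap I''$, where $Z_k$ is closed. Put $b=\sum_kx_k$, and suppose that $\vs x_k'\le\theta_k+\eta$ and $b+|b'|\le\eta$. Then, as $\eta\to0$,
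\[
\sum_{k\in O_i}\gamma_k^2\int_{I''}\dist(s,Z_k)^2\,ds\ge(c_i-o(1))\int_{I'}b^2\,ds .
\]
\end{lemma}
\begin{proof}
Reversing time if necessary, we assume $\vs=1$. Let $\theta_*=\min_k\theta_k$. On each component of $\{b>0\}$, introduce a phase $y$ by $dy=(1+2\eta/\theta_*)\,ds/b$ and put $\Lambda_k=x_k/b$. Then
\[
\Big|\frac{d\log b}{dy}\Big|\le\eta,\qquad\frac{d\Lambda_k}{dy}=\frac{x_k'-\Lambda_kb'}{1+2\eta/\theta_*}\le\theta_k .
\]
Fix $L$. On a window of phase length $L$, the function $b$ varies by a factor of at most $e^{\eta L}$. So the window does not reach a zero of $b$, and its real length is at most $\eta L$. For small $\eta$ we can therefore cover $\{b>0\}\cap I'$ by countably many such windows in $I''$ with disjoint interiors.

Consider one window. Append to $\Lambda$ a piecewise linear path which visits all vertices of the simplex and returns to the initial value, using the time $1/\theta_*$ for each segment. Periodic repetition gives a switching pattern of period $L+L_0$, where $L_0=(|O_i|+1)/\theta_*$.

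Let $G_{k,j}$ be the phase lengths of the components of $\{x_k>0\}$ in the window. For each $k$, the appended path prolongs at most two of them, each by at most $2L_0$, and adds gaps of total length at most $L_0$. For $\delta>0$ we have $(G+2L_0)^3\le(1+\delta)G^3+C_\delta$. Hence \eqref{eq:cell} and \eqref{eq:gap} give, with a new constant $C_\delta$ independent of $L$,
\[
c_iL\le(1+\delta)\sum_{k,j}\frac{\gamma_k^2\,G_{k,j}^3}{12}+C_\delta .
\]
The corresponding real lengths are at least $G_{k,j}\min b/(1+2\eta/\theta_*)$, and $\int b^2\,ds\le L\max b^3$ on the window. Thus, on every window,
\[
\sum_k\gamma_k^2\int\dist(s,Z_k)^2\,ds\ge\frac{e^{-3\eta L}}{(1+2\eta/\theta_*)^3}\cdot\frac{c_i-C_\delta/L}{1+\delta}\int b^2\,ds .
\]
Sum over the windows. Then let $\eta\to0$, $L\to\infty$ and $\delta\to0$, in this order.
\end{proof}

\section{Control strategies with and without shocks}
\label{sec:control}
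In this section $\|\cdot\|_{I'}$ denotes the norm of $L^2(\Omega\times I')$. For $k\in\cC$ and $i\in\cJ_0$ put
\[
m_k(t)=\EE[\xi_k(t)\,|\,\F_{t+\Delta_k}],\qquad\mu_i(t)=\sum_{k\in O_i}m_k(t)-\zeta_i(t).
\]
By \eqref{eq:zeta}, $\mu_i(t)$ is $\F_{t+\Delta_i}$-measurable. If $w(t)$ is $\F_{t+\Delta_k}$-measurable, orthogonality gives
\begin{equation}\label{eq:pyth}
\|\xi_k-w\|_I^2=\ell\nu_k+\|m_k-w\|_I^2 .
\end{equation}

\subsection{A switching strategy}
We prove the upper bound in \eqref{eq:main}. Fix $0<\eta<\min\{1,t_0/2\}$, and let $I^+=[t_0-\eta,T+\eta]$ and $I^{++}=[t_0-2\eta,T+2\eta]$.

\paragraph{Regular plans.}
Call a process \emph{regular} if it has smooth paths on $\R$, vanishes for $t\le0$, and is bounded, together with its first two derivatives, by a deterministic constant. We regularize a process on $I^{++}$ by extending it by zero, truncating it to $[-M,M]$, and convolving it with a smooth probability density supported in $[0,\delta]$. This preserves order and adaptedness. As $\delta\to0$ and $M\to\infty$, the result converges to the original process in $L^2(\Omega\times I^+)$. It also converges in $L^2(\Omega;H^1(I^+))$ if the process belongs to $L^2(\Omega;H^1(I^{++}))$.

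For $i\in\cJ_0$ take a nearly optimal storage plan $(e,h)$ on $I^{++}$. With integrals starting at $t_0-2\eta$, put
\[
e_k=\frac{e}{|O_i|}+\int\Big(m_k-\frac{\zeta_i}{|O_i|}\Big)\quad(k\in O_i),\qquad h_i=h+\int\mu_i .
\]
Then $e_k'-m_k=(e'-\zeta_i)/|O_i|$ and $\sum_ke_k-h_i=e-h\ge0$. Regularize $h_i$, the sum $\sum_ke_k$ and all but one of the $e_k$, and define the remaining $e_k$ as the difference. Then subtract from $h_i$ a small positive multiple of a deterministic regular function $\chi$ with $\chi=1$ on $I^+$. If $k\in\cC$ does not follow a feeder, let $e_k$ be a regularization of $\int m_k$.

We obtain regular processes $e_k$ and $h_i$, adapted to $(\F_{t+\Delta_k})$ and $(\F_{t+\Delta_i})$ respectively. On $I^+$ the process $\beta_i=\sum_{k\in O_i}e_k-h_i$ is bounded below by a positive constant, and we can arrange that
\begin{equation}\label{eq:plan}
\sum_{k\in\cC}\|e_k'-m_k\|_{I^+}^2+\sum_{i\in\cJ_0}c_i\|\beta_i\|_{I^+}^2\le\sum_{i\in\cJ_0}P_i(\ell+4\eta)+\eta .
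\end{equation}
These processes stay fixed as $\eps\to0$. All pathwise estimates below are uniform in $\omega$.

\paragraph{Envelopes and flows.}
Set
\[
E_k=\eps e_k\quad(k\in\cC),\qquad E_i=\eps h_i\quad(i\in\cJ_0),\qquad E_i=-\eps M_i\chi\quad(i\in\cJ\setminus\cJ_0).
\]
The constants $M_i$ are chosen, from the consumers towards the source, so that $\sum_{k\in O_i}E_k-E_i\ge\eps$ on $I^+$ for $i\in\cJ\setminus\cJ_0$. We then define the flows, starting at the source, by
\begin{equation}\label{eq:strategy}
X_1=E_1,\qquad b_i=\sum_{k\in O_i}E_k-Y_i,\qquad X_k=E_k-\lambda_kb_i\quad(k\in O_i).
\end{equation}
Here $(\lambda_k)_{k\in O_i}$ is a Lipschitz path in the simplex, adapted to $(\F_{t+\Delta_k})$ and specified below. By \eqref{eq:LH}, $Y_i(t)$ is $\F_{t+\Delta_k}$-measurable for $k\in O_i$. So the first and the last constraint in \eqref{eq:constraints} hold.

Choose intervals $I_i$ with $I_1=I^+$ and $I\Subset I_k\Subset I_i$ for $k\in O_i$, using the same interval for all $k\in O_i$. The path $\lambda$ will be constant to the left and to the right of $I_k$. We prove by induction that for small $\eps$ every arc $i$ satisfies $\vs X_i'\ge-\bar q_i$ and
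\begin{equation}\label{eq:ind}
\begin{gathered}
X_i=O(\eps)\text{ on }\R,\qquad X_i\le E_i\text{ on }I_i\text{ with equality on a closed set }Z_i\subset I_i,\\
d_i=\dist(\cdot,Z_i)=O(\eps^{3/4})\text{ on }I_i .
\end{gathered}
\end{equation}
This is clear for $i=1$. Suppose that it holds for some $i\in\cJ$, and let $k\in O_i$. By \eqref{eq:small}, $b_i=O(\eps)$ and $b_i'=o(1)$ on $\R$. Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:b}
b_i=\sum_{k\in O_i}E_k-E_i+O(\eps^{3/2})>0\qquad\text{on }I_k .
\end{equation}
Thus $X_k=O(\eps)$ on $\R$ and $X_k\le E_k$ on $I_k$, with equality on $Z_k=\{\lambda_k=0\}\cap I_k$. Moreover,
\begin{equation}\label{eq:rate}
X_k'=-\lambda_k'b_i+o(1).
\end{equation}
It remains to choose $\lambda$ on $I_k$.

\paragraph{Case 1: arc $i$ is not a feeder.}
Pick $j\in O_i\cap\cJ$ and another arc $l\in O_i$. Let $\lambda$ rest at the vertex $j$ of the simplex. Once every $\eps^{3/4}$ time units, let it move linearly to the vertex $l$ and back, within a time $C\eps$. We take $C$ so large that $|\lambda_k'b_i|\le\bar q_k/2$ for all $k$. By \eqref{eq:rate} the flows are then nonnegative.

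We have $d_j=O(\eps^{3/4})$. For $k\ne j$, the function $\lambda_k$ vanishes outside the excursions, which have total length $O(\eps^{1/4})$. Hence
\begin{equation}\label{eq:free}
d_k=O(\eps),\qquad\int_{I_k}d_k^2\,dt=o(\eps^2)\qquad(k\in O_i,\ k\ne j).
\end{equation}
The long gaps all belong to arc $j$, which does not end at a consumer.

\paragraph{Case 2: arc $i$ is a feeder.}
Take a switching pattern with $c(\Lambda)\le(1+\eta)c_i$. Put
\[
\lambda(t)=\Lambda(\vs y(t)),\qquad y'(t)=\frac{1-\eta}{\eps\beta_i(t)},
\]
with $y=0$ at the left end of $I_k$. By \eqref{eq:b}, $b_i=(1+o(1))\eps\beta_i$. Since $\Lambda'$ is bounded, \eqref{eq:rate} gives
\[
\vs X_k'=-(1-\eta)\Lambda_k'(\vs y)+o(1)\ge-\theta_k
\]
for small $\eps$. One period of $\Lambda$ takes the time $O(\eps)$, during which $\beta_i$ changes by a factor $1+O(\eps)$. Thus $d_k=O(\eps)$. Summing over the periods yields
\begin{equation}\label{eq:paid}
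\sum_{k\in O_i}\gamma_k^2\int_{I_k}d_k^2\,dt=\frac{\eps^2c(\Lambda)}{(1-\eta)^2}\int_{I_k}\beta_i^2\,dt+o(\eps^2).
\end{equation}
This completes the induction.

\paragraph{The cost.}
For $k\in\cC$ put $\rho_k=(Y_k'-E_k')/\eps$. Since $d_k=O(\eps)$, Lemma~\ref{lem:upper} shows that $\rho_k$ is bounded in $L^2(\Omega\times I)$ and has a primitive of size $O(\eps)$. Hence $\rho_k$ converges weakly to zero, and the cross terms in \eqref{eq:cost} vanish in the limit:
\[
\eps^{-2}J=\sum_{k\in\cC}\big(\|\xi_k-e_k'\|_I^2+\|\rho_k\|_I^2\big)+o(1).
\]
We bound $\|\rho_k\|_I$ by Lemma~\ref{lem:upper} together with \eqref{eq:free} and \eqref{eq:paid}. Using \eqref{eq:pyth} and \eqref{eq:plan}, we find
\[
\limsup_{\eps\to0}\eps^{-2}V(\eps)\le\ell\sum_{k\in\cC}\nu_k+\frac{1+\eta}{(1-\eta)^2}\Big(\sum_{i\in\cJ_0}P_i(\ell+4\eta)+\eta\Big).
\]
By Lemma~\ref{lem:P}, letting $\eta\to0$ proves the upper bound in \eqref{eq:main}.\qed

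\subsection{Optimality among all adapted controls}
\label{sec:lower}
Take any sequence $\eps\to0$ and admissible controls for which $\eps^{-2}J$ converges to a finite value $J_*$. By \eqref{eq:cost}, $\|Y_k'\|_I=O(\eps)$ for $k\in\cC$. Markov's inequality shows that the events
\[
\Omega_\eps=\Big\{\sum_{k\in\cC}\int_I(Y_k')^2\,dt\le\eps\Big\}
\]
have probability tending to one. Let $\mathbf 1_\eps$ be their indicators and put $w_k^\eps=\mathbf 1_\eps Y_k'/\eps$. After passing to a subsequence, $w^\eps_k$ converges weakly to some $w_k$ in $L^2(\Omega\times I)$, and $\|w_k^\eps\|_I$ converges. Restricting \eqref{eq:cost} to $\Omega_\eps$ and expanding the square gives
\begin{equation}\label{eq:expand}
J_*\ge\sum_{k\in\cC}\Big(\|\xi_k-w_k\|_I^2+\lim\|w^\eps_k\|_I^2-\|w_k\|_I^2\Big).
\end{equation}

\paragraph{Step 1: the cost of the stocks.}
Fix $I'\Subset I''\Subset I^*\Subset I$. On $\Omega_\eps$, apply Lemma~\ref{lem:lower} with the intervals $I^*\Subset I$ to every $k\in\cC$. The resulting $Z_k$ and $E_k$ are built from the sets of maximizers, so they depend measurably on $\omega$. By parts (b) and (c), $\mathbf 1_\eps E_k'/\eps$ converges weakly to $w_k$ on $I^*$.

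For $i\in\cJ_0$ and $k\in O_i$ put
\[
x_k=E_k-X_k\ge0,\qquad b_i=\sum_{k\in O_i}x_k=\sum_{k\in O_i}E_k-Y_i .
\]
By part (a), $b_i=o(1)$ and $E_k'=o(1)$ on $I^*$. Hence $Y_i$ oscillates by $o(1)$ on $I^*$. By Lemma~\ref{lem:local}, the maximizers of the feeder $i$ for $t\in I''$ are $t+o(1)$, and $Y_i'=o(1)$ on $I''$. Thus $b_i'=o(1)$ and $\vs x_k'\le\theta_k+o(1)$ on $I''$, uniformly on $\Omega_\eps$. Lemmas~\ref{lem:lower}(b) and~\ref{lem:price} now give
\[
(1+o(1))\sum_{k\in\cC}\|w_k^\eps\|_I^2\ge\sum_{k\in\cC}\|\mathbf 1_\eps E_k'/\eps\|_{I^*}^2+\sum_{i\in\cJ_0}(c_i-o(1))\,\|\mathbf 1_\eps b_i/\eps\|_{I'}^2 .
\]
Since $c_i>0$, a further subsequence of $\mathbf 1_\eps b_i/\eps$ converges weakly on $I'$ to some $\beta_i\ge0$. By weak lower semicontinuity,
\begin{equation}\label{eq:defect}
\sum_{k\in\cC}\lim\|w_k^\eps\|_I^2\ge\sum_{k\in\cC}\|w_k\|_{I^*}^2+\sum_{i\in\cJ_0}c_i\|\beta_i\|_{I'}^2 .
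\end{equation}

\paragraph{Step 2: information in the limit.}
Let $R^\eps$ be measurable with respect to a fixed $\sigma$-algebra $\mathcal G$, and let $\mathbf 1_\eps R^\eps$ converge weakly in $L^2(\Omega)$. We claim that the limit is $\mathcal G$-measurable. Indeed, the truncation of $R^\eps$ to $[-M,M]$ has $L^1$ distance at most $C/M+M\,\mathbb P(\Omega\setminus\Omega_\eps)$ from $\mathbf 1_\eps R^\eps$. So $\mathbf 1_\eps R^\eps-\EE[\mathbf 1_\eps R^\eps|\mathcal G]\to0$ in $L^1$, which proves the claim.

Now let $j\in\cC\cup\cJ_0$ and $\eta>0$. On $\Omega_\eps$, for small $\eps$ and all $t\in I'$, the maximum defining $Y_j(t)$ can be restricted to $s\le t+\eta$. The restricted maximum is $\F_{t+\eta+\Delta_j}$-measurable. Apply the claim to time integrals and use the right-continuity of the filtration. It follows that weak limits of $\mathbf 1_\eps/\eps$ times increments of $Y_j$ up to time $t$ are adapted to $(\F_{t+\Delta_j})$. Since $I'$ is arbitrary, $w_k$ is adapted to $(\F_{t+\Delta_k})$ on all of $I$, and \eqref{eq:pyth} applies to it.

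\paragraph{Step 3: the limit is a storage plan.}
Write $I'=[a-\delta,a']$ with $a<a'$ and $\delta>0$, and let $\langle\cdot\rangle$ denote the time average over $[a-\delta,a]$. For $i\in\cJ_0$ put
\[
h^\eps=\frac{\mathbf 1_\eps}\eps\big(Y_i-\langle Y_i\rangle\big),\qquad e^\eps=\frac{\mathbf 1_\eps}\eps\Big(\sum_{k\in O_i}E_k-\langle Y_i\rangle\Big)=h^\eps+\frac{\mathbf 1_\eps b_i}\eps .
\]
Both $(e^\eps)'$ and $\langle e^\eps\rangle=\langle\mathbf 1_\eps b_i/\eps\rangle$ are bounded in $L^2$. So $e^\eps$ is bounded in $L^2(\Omega;H^1(I'))$. Along a subsequence we obtain weak limits $e$ and $h$ with
\[
e'=\sum_{k\in O_i}w_k,\qquad e-h=\beta_i\ge0 .
\]
By Step 2, $h$ is adapted to $(\F_{t+\Delta_i})$ on $[a,a']$. By Lemma~\ref{lem:lower}(c), replacing $E_k$ by $Y_k$ does not change the limit $e$. So $e$ is adapted to $(\F_{t+\Delta_i+\tau_i})$ on $[a,a']$.

Consequently $(e-\int_a\mu_i,\ h-\int_a\mu_i)$ is a storage plan on $[a,a']$. The Cauchy--Schwarz inequality gives $\sum_{k\in O_i}(m_k-w_k)^2\ge(e'-\mu_i-\zeta_i)^2/|O_i|$, and hence
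\[
\sum_{k\in O_i}\|m_k-w_k\|_I^2+c_i\|\beta_i\|_{I'}^2\ge P_i(a'-a).
\]
Combining this with \eqref{eq:pyth}, \eqref{eq:expand} and \eqref{eq:defect}, we get
\[
J_*\ge\ell\sum_{k\in\cC}\nu_k+\sum_{i\in\cJ_0}P_i(a'-a)-\sum_{k\in\cC}\|w_k\|_{I\setminus I^*}^2 .
\]
The $w_k$ were fixed before the intervals were chosen. Let $[a,a']$ increase to $I$. The last sum tends to zero, and $P_i$ is continuous. This proves the lower bound and thus \eqref{eq:main}.\qed

\subsection{Linear networks and shock-free controls}
Consider square integrable processes $w_i$, one for each arc, such that
\begin{equation}\label{eq:lincon}
w_i=\sum_{k\in O_i}w_k\quad(i\in\cJ),\qquad w_i(t)\text{ is }\F_{t+\Delta_i}\text{-measurable}.
\end{equation}
For fixed $t$, let $\Phi_i\in L^2(\Omega;\R^{\cC})$ have the entries $\zeta_i(t)$ for $k\in\cC_i$ and $0$ otherwise. Two such vectors have disjoint supports or involve disjoint increments of $W$, so they are orthogonal. The squared norm of $\Phi_i$ is $|\cC_i|\,\EE\zeta_i^2$. By \eqref{eq:zeta} and \eqref{eq:lincon}, its inner product with $(\xi_k-w_k)_{k\in\cC}$ is $\EE\zeta_i^2$. Bessel's inequality gives
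\begin{equation}\label{eq:bessel}
\sum_{k\in\cC}\EE\big(\xi_k(t)-w_k(t)\big)^2\ge\sum_{i\in\cC\cup\cJ}\nu_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
For linear fluxes take $\vs=1$. Then $Y_i=X_i$, so $w_i=X_i'/\eps$ satisfies \eqref{eq:lincon} whenever $J$ is finite. The lower bound follows from \eqref{eq:bessel} and the convergence $\xi_k^\eps\to\xi_k$.

Equality holds in \eqref{eq:bessel} for $w_k=\xi_k-\sum_{i:\,k\in\cC_i}\zeta_i/|\cC_i|$. This choice satisfies \eqref{eq:lincon}, because \eqref{eq:zeta} telescopes to
\[
\sum_{k\in\cC_j}w_k(t)=\sum_{k\in\cC_j}\EE[\xi_k(t)\,|\,\F_{t+\Delta_j}]-|\cC_j|\sum_{i\text{ strictly upstream of }j}\frac{\zeta_i(t)}{|\cC_i|}.
\]
Truncate $w_1$. At each node truncate all outgoing $w_k$ but one, which receives the remainder. This gives bounded $L^2$ approximations that satisfy \eqref{eq:lincon}. For these, the flows with $X_i'=\eps w_i$ on $I$ and $X_i'=0$ elsewhere are admissible when $\eps$ is small. The upper bound follows.
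\end{proof}

\begin{proof}[Proof of \eqref{eq:sf}]
Take a sequence as in Section~\ref{sec:lower}, now consisting of shock-free controls. By Lemma~\ref{lem:lower}(d), $E_k=X_k$. So on $\Omega_\eps$, and on a slightly smaller interval, the $L^2$ norm of $X_k'$ is bounded by a constant times that of $Y_k'$. By part (c), the scaled derivatives have the same weak limit.

Since $Y_i'=\sum_{k\in O_i}X_k'$, we can repeat this argument from the consumers to the source, shrinking the interval each time. On any $I'\Subset I$, the weak limits $w_i$ of $\mathbf 1_\eps Y_i'/\eps$ therefore exist for all arcs and add up at the nodes. Lemma~\ref{lem:local} now applies to every arc, so Step 2 gives the measurability in \eqref{eq:lincon}. By \eqref{eq:expand} and \eqref{eq:bessel}, $J_*\ge|I'|\sum_i\nu_i$. Letting $I'$ increase to $I$ completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}
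\label{sec:ex}

\subsection{1-2 network}
Let arc $1$ split into the arcs $2,3\in\cC$. Then arc $1$ is a feeder, and the limit \eqref{eq:main} is $\ell(\nu_2+\nu_3)+P_1(\ell)$. With $S=1/\theta_2+1/\theta_3$, the price of the stock is
\begin{equation}\label{eq:binary}
c_1=\min_{A,B\ge S}\frac{\gamma_2^2A^3+\gamma_3^2B^3}{12\,(A+B-S)} .
\end{equation}
To attain a given quotient, let $\Lambda_2$ rise from $0$ to $1$ in the time $1/\theta_2$, rest for $A-S$, fall in the time $1/\theta_3$, and rest for $B-S$.

Conversely, suppose that a pattern makes $n$ round trips between $0$ and $1$ per period. Then $\{\Lambda_2=0\}$ has $n$ gaps per period in which $\Lambda_2$ reaches $1$, of lengths $A_j\ge S$. Likewise $\{\Lambda_3=0\}$ has $n$ such gaps, of lengths $B_j\ge S$. These gaps cover the period, and they cover the crossings twice. So the period is at most $\sum_j(A_j+B_j-S)$, and \eqref{eq:gap} gives \eqref{eq:binary}.

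If $1/2\le\gamma_2^2/\gamma_3^2\le2$, the inequality $A^3\ge S^3+3S^2(A-S)$ shows that $A=B=S$ is optimal. Then
\[
c_1=\frac{\gamma_2^2+\gamma_3^2}{12}\Big(\frac1{\theta_2}+\frac1{\theta_3}\Big)^2 .
\]
The optimal pattern is a traffic light that sends the whole flux to one arc at a time. Its cycle length is $S$ times the current stock.

\subsection{A network with two inner nodes}
Let arc $1$ split into an arc $2\in\cC$ and a feeder $3$, which splits into $4,5\in\cC$. Up to merging arcs in series, this is the network in Figure~1 of \cite{GS1}. The nonlinear limit is
\[
\ell(\nu_2+\nu_4+\nu_5)+P_3(\ell),
\]
whereas the linear limit is $\ell(\nu_1+\dots+\nu_5)$. The nonlinear limit does not depend on arc $1$ at all. Moreover, the inflow in \eqref{eq:strategy} is deterministic, so the source needs no demand updates.

For independent demands with equal parameters $\kappa,\sigma,\theta$, we have $\nu_i\to\sigma^2\theta(1-\theta)\tau_i$ as $\kappa\to0$. The ratio of the linear to the nonlinear limit exceeds $1+\nu_1/(\nu_2+\dots+\nu_5)$, which tends to
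\[
1+\frac{\tau_1}{\tau_2+\tau_3+\tau_4+\tau_5}.
\]
The ratio can therefore be made arbitrarily large.

\section{Conclusion}
We have determined the leading term of the base error for tree networks with strictly convex or strictly concave fluxes and small demand volatility. Linearization overestimates this term on every branched tree, because controlled nodes can use shocks as a storage. To leading order this storage is free, except at the end of a feeder, where it has a quadratic cost.

The result is asymptotic for fixed fluxes and a fixed horizon. It gives no rate and no uniformity as the fluxes become linear. The strategy also requires that the nodes can switch on the time scale $\eps$. Time-dependent mean demands, damping, limits on the switching speed and a closed form for $P_i$ are left open.

\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:P}]
A slow cycle through the vertices of the simplex is a switching pattern, so $c_i<\infty$. For any pattern and any $y$, some $\Lambda_k(y)$ is at least $1/|O_i|$. Since $\Lambda_k'\le\theta_k<1$, the point $y$ lies in a gap of $\{\Lambda_k=0\}$ of length at least $1/|O_i|$. By \eqref{eq:gap}, $c_i\ge\min_k\gamma_k^2/(12|O_i|^2)>0$.

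Let $I'=[a,a']$. Condition a storage plan on the increments of $W$ after the time $a+\Delta_i$. By the independence of increments, the result is again a storage plan, and by Jensen's inequality its cost is not larger. Such plans can be shifted in time together with $W$. So the infimum depends only on $a'-a$.

Restricting plans shows that $P_i$ is nondecreasing. The plan $e=h=0$ has the cost $(a'-a)\nu_i$, so nearly optimal plans have bounded cost. For small $\eta$,
\[
\int_{a'-\sqrt\eta}^{a'}\frac{dt}{a'+\eta-t}\ge\frac12|\log\eta| .
\]
For a nearly optimal plan there is therefore a set of $t\in[a'-\sqrt\eta,a']$ of positive measure on which
\[
(a'+\eta-t)\,\EE\big(e(t)-h(t)\big)^2\le\frac{C}{|\log\eta|}.
\]
Keep $e$ and $h$ constant from such a time until $a'+\eta$. This gives a storage plan on $[a,a'+\eta]$ at an additional cost of $O(\sqrt\eta+1/|\log\eta|)$, locally uniformly in $a'-a>0$. Hence $P_i$ is continuous.

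For the strict upper bound, let $e$ be the truncation of $\int_{t_0}^t\zeta_i$ to $[-1,1]$. Then $\EE\int_Ie'\zeta_i>0$. For $\delta>0$ the plan $(\delta e,-\delta)$ has the cost
\[
\ell\nu_i-\frac{2\delta}{|O_i|}\,\EE\int_Ie'\zeta_i\,dt+O(\delta^2),
\]
which is smaller than $\ell\nu_i$ for small $\delta$.

Finally, suppose that $P_i(\ell)=0$. Then there are plans with $e'\to\zeta_i$ and $e-h\to0$ in $L^2(\Omega\times I)$. Along a subsequence, $h(t)-h(s)\to\int_s^t\zeta_i$ in $L^2(\Omega)$ for almost all $s<t$. So this integral is $\F_{t+\Delta_i}$-measurable. Dividing by $t-s$ and letting $s\uparrow t$ shows that $\zeta_i(t)$ is $\F_{t+\Delta_i}$-measurable. But $\zeta_i(t)$ is independent of this $\sigma$-algebra and has positive variance, a contradiction.
\end{proof}

\end{document}
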